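# An exact fit is enough: a short consistency proof for combining destructive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two destructive measurements cannot be made on the same specimen, yet Loper showed that samples from several subpopulations yield a polytope which comes asymptotically close to the true relationship between them. How little is needed to prove this? We give a proof from one right inverse, one derivative, and the law of large numbers. It also removes the assumption of balanced sample sizes and gives an explicit error bound.

Suppose each cell in an experiment can be examined by either of two techniques, but not by both. We then obtain two frequency tables, each listing the outcomes of one technique by subpopulation. Loper [1] fits a transition matrix linking the tables by penalized likelihood, and reports the polytope of all transition matrices which make the same predictions as the fitted one. His theorem says that the distance from the true matrix to this polytope tends to zero.

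Most of the work in his proof goes into showing that the fitted table converges. He compares the fitted matrix with the true one, and neither reproduces the data exactly. The discrepancies are handled by uniform continuity of the Kullback–Leibler divergence, a balance condition on the sample sizes, and Pinsker's inequality.

All three can be avoided by comparing with a matrix which fits the data *exactly*. The argument becomes:

- Every table near the observed one is produced exactly by some transition matrix near the truth.
- In particular, the observed table has an exact fit. Differentiating the objective toward that fit shows that the fitted table is near the observed one.
- So the first point applies to the fitted table too. This is the theorem.

The closest earlier work is [1], which contains the only proof of the theorem that we know. The right-inverse formula behind the first point is Loper's. He uses it at the end of his proof, and our observation is that using it also at the beginning removes the hard part. His approach was later developed into the Markov link method [2], whose abstract announces consistency conditions; we have not examined its proofs. Directional derivatives of mixture likelihoods are classical (Lindsay [3]), as is the use of convexity of a model to prove consistency (van de Geer [4], Patilea [5]). Our treatment of the penalty is the calculation behind the duality gap bound for logarithmic barriers [6, §11.2.2]. No result from these works is assumed below.

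## 1 Mathematical formulation

We keep the model and notation of [1]. A *transition matrix* is a matrix with nonnegative entries whose rows sum to 1.

- Subpopulations $\ell$, outcomes $x$ of the first technique, and outcomes $y$ of the second range over finite sets $\Omega_\ell,\Omega_X,\Omega_Y$.
- In subpopulation $\ell$, the pair $(x,y)$ has probability $p^*_{\ell x}q^*_{xy}$, where $p^*$ and $q^*$ are unknown transition matrices.
- From subpopulation $\ell$ we observe $N_{X,\ell}$ samples of $X$ alone and $N_{Y,\ell}$ samples of $Y$ alone, all independent. Their laws are the $\ell$th rows of $p^*$ and $p^*q^*$, respectively.

The object of interest is $q^*$. The law of the data depends on it only through $p^*q^*$, so it is generally not identifiable, and one estimates a set of candidates.

## 2 Algorithm

Let $\hat p_{\ell x}$ and $\hat h_{\ell y}$ be the empirical frequencies of $x$ and $y$ in subpopulation $\ell$. Fix $\kappa>0$. Loper's estimate $\hat q$ is the transition matrix which maximizes

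$$F(q)=\sum_{\ell,y}N_{Y,\ell}\,\hat h_{\ell y}\log(\hat pq)_{\ell y}+\kappa\sum_{x,y}\log q_{xy}.$$

On transition matrices with positive entries, $F$ is continuous and strictly concave, and it tends to $-\infty$ as any entry tends to zero. So $\hat q$ exists, is unique, and has positive entries. The estimated polytope, as defined in [1, Appendix B], is

$$\hat\Theta=\{\text{transition matrices } q:\ \hat pq=\hat p\hat q\}.$$

**Theorem.** *Suppose that $p^*$ has linearly independent rows and that every entry of $q^*$ is positive. For any fixed $\kappa>0$, if all $N_{X,\ell},N_{Y,\ell}\to\infty$, then*

$$\inf_{q\in\hat\Theta}\ \max_{x,y}|q_{xy}-q^*_{xy}|\to0\quad\text{in probability.}$$

*Proof.* See Appendix B, which uses only the definitions above. □

This contains the theorem of [1], which assumes in addition that $N_{Y,\ell'}/\sum_\ell N_{Y,\ell}\ge\rho>0$ for every $\ell'$.

The proof needs no quantitative lower bound on the entries of $\hat q$. It thereby also avoids a delicate point in [1, Lemma 1]. There, a continuity estimate for matrices with entries above $\frac12\min q^*_{xy}$ is applied to $\hat q$, although $\hat q$ is not shown to be such a matrix.

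## 3 A negative result

It is suggested in [1] that positivity of $q^*$ is probably unnecessary. One might therefore suspect that our proof is short only because it exploits a superfluous hypothesis. In fact the hypothesis cannot simply be deleted. Take

$$p^*=\frac15\begin{pmatrix}2&2&1\\1&1&3\end{pmatrix},\qquad q^*=\begin{pmatrix}1&0\\0&1\\0&1\end{pmatrix},\qquad N_{X,\ell}=k,\quad N_{Y,\ell}=k^2.$$

Every other hypothesis of [1] holds, including balance with $\rho=1/2$. Nevertheless, for every $\kappa>0$,

$$\liminf_{k\to\infty}\ \mathbb P\Big(\inf_{q\in\hat\Theta}\max_{x,y}|q_{xy}-q^*_{xy}|\ge\tfrac14\Big)>0.\tag{1}$$

We verify this in Appendix A. The first two columns of $p^*$ agree, but sampling noise separates them, and at the boundary this is enough to exclude a neighborhood of the truth. Similar failures are known for linear programs with estimated coefficients (see Voronin [7, Example 3]). The example plays no part in the proof of the theorem.

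## 4 Conclusions

Under Loper's rank and positivity assumptions, the data can be fitted exactly with probability tending to one. When that happens, only the penalty keeps the estimator from an exact fit, and a single derivative bounds its effect. Consistency then reduces to a deterministic inequality followed by the law of large numbers.

## A Details of the negative result

We prove (1), using Lemma 1 of Appendix B. All limits of random quantities are in probability unless stated otherwise.

Let $b$ be the first column of $\hat h$, and define the row vectors $w=(-1,2)$ and $d=w\hat p$. Since $b=(2/5,1/5)^T+O_P(1/k)$, we have $\sqrt k\,wb\to0$. Since $wp^*=(0,0,1)$, we have $d_3\to1$. The rows of $\hat p$ are independent multinomial frequencies with positive cell probabilities, so $\sqrt k(d_1,d_2)$ converges in law to a nondegenerate Gaussian. Hence the event

$$E_k=\{1<\sqrt k\,d_1<2,\ \ -2<\sqrt k\,d_2<-1\}$$

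has a positive limiting probability. We argue on $E_k$, discarding events whose probability tends to zero.

- *There is an exact fit.* Set $v_1=1/4$ and solve $\hat pv=b$ for $v_2,v_3$. The last two columns of $p^*$ are linearly independent, so this is possible and $v\to(1/4,3/4,0)^T$. Since $dv=wb$ and $v_2>0$,
$$\sqrt k\,d_3v_3=\sqrt k\,(wb-d_1/4-d_2v_2)\ge\sqrt k\,wb-\tfrac12+v_2\to\tfrac14 .$$
Thus $v_3>0$ and $v\in[0,1]^3$. The transition matrix $r$ with first column $v$ satisfies $\hat pr=\hat h$.

- *Every point of $\hat\Theta$ obeys a linear bound.* Lemma 1 now gives $|\hat p\hat q-\hat h|\le\sqrt{6\kappa}/k$ in the Frobenius norm. Since $|w|=\sqrt5$, the first column $u$ of every $q\in\hat\Theta$ satisfies
$$\sqrt k\,du\le\sqrt k\,wb+\sqrt{30\kappa/k}<\tfrac14 .$$

- *Every point near $q^*$ violates it.* If the entries of a transition matrix are within $1/4$ of those of $q^*$, its first column has $u_1\ge3/4$, $0\le u_2\le1/4$ and $u_3\ge0$. Therefore $\sqrt k\,du\ge\frac34-\frac24=\frac14$.

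This proves (1). □

## B Proof of the theorem

We use the following notation.

- $|\cdot|$ is the Frobenius norm. It bounds the absolute value of every entry and satisfies $|ab|\le|a|\,|b|$.
- $c=\min_{x,y}q^*_{xy}$, $\ N=\min_\ell N_{Y,\ell}$, and $\delta=\sqrt{\kappa|\Omega_X||\Omega_Y|/N}$.
- If $\hat p$ has linearly independent rows, let $\hat p^\dagger=\hat p^T(\hat p\hat p^T)^{-1}$, so that $\hat p\hat p^\dagger=I$, and put
$$\eta=|\hat p^\dagger|\,\big(|\hat h-\hat pq^*|+\delta\big).$$
Otherwise put $\eta=\infty$.

Since $c>0$, the theorem of Section 2 follows at once from this explicit form.

**Theorem.** *Whenever $\eta<c$, some $q\in\hat\Theta$ satisfies $|q-q^*|\le\eta$. If $p^*$ has linearly independent rows and all $N_{X,\ell},N_{Y,\ell}\to\infty$, then $\eta\to0$ in probability.*

*Proof.* Suppose $\eta<c$. For any transition matrix $h$ with $|h-\hat h|\le\delta$, define

$$Q(h)=q^*+\hat p^\dagger(h-\hat pq^*).$$

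Then $\hat pQ(h)=h$ and $|Q(h)-q^*|\le\eta$. Moreover, $Q(h)$ is a transition matrix: its entries are at least $c-\eta>0$, and its rows sum to 1 because $(h-\hat pq^*)\mathbf 1=0$.

First take $h=\hat h$. Lemma 1 below, with $r=Q(\hat h)$, gives $|\hat p\hat q-\hat h|\le\delta$. We may therefore take $h=\hat p\hat q$, and $Q(\hat p\hat q)$ is the required point of $\hat\Theta$.

For the second assertion, the law of large numbers gives $\hat p\to p^*$ and $\hat h-\hat pq^*\to0$ in probability. The map $p\mapsto p^T(pp^T)^{-1}$ is defined and continuous near $p^*$, and $\delta\to0$. Hence $\eta\to0$ in probability. □

**Lemma 1.** *If some transition matrix $r$ satisfies $\hat pr=\hat h$, then $|\hat p\hat q-\hat h|\le\delta$.*

*Proof.* Write $g=\hat p\hat q$. This is a transition matrix with entries in $(0,1]$, since $\hat q$ has positive entries. The function $t\mapsto F(\hat q+t(r-\hat q))$ on $[0,1)$ is largest at $t=0$, so its derivative there is at most zero. As $\hat p(r-\hat q)=\hat h-g$, this says

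$$\sum_{\ell,y}N_{Y,\ell}\,\frac{\hat h_{\ell y}(\hat h_{\ell y}-g_{\ell y})}{g_{\ell y}}\ \le\ \kappa\sum_{x,y}\Big(1-\frac{r_{xy}}{\hat q_{xy}}\Big)\ \le\ \kappa|\Omega_X||\Omega_Y|.$$

Subtract from the left side the sum $\sum_{\ell,y}N_{Y,\ell}(\hat h_{\ell y}-g_{\ell y})$, which is zero because the rows of $\hat h$ and $g$ sum to 1. Using $N_{Y,\ell}/g_{\ell y}\ge N$, we obtain

$$N\,|\hat h-g|^2\ \le\ \sum_{\ell,y}N_{Y,\ell}\,\frac{(\hat h_{\ell y}-g_{\ell y})^2}{g_{\ell y}}\ \le\ \kappa|\Omega_X||\Omega_Y|=N\delta^2.\qquad\square$$
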